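\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sigp}{\ensuremath{\Sigma_2^{\mathrm{P}}}}
\newcommand{\parnp}{\ensuremath{\mathrm{P}_{||}^{\mathrm{NP}}}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\Don}{\textnormal{\textsc{Donation}}}
\newcommand{\QDNF}{\textnormal{$\exists\forall$3DNF}}
\newcommand{\VCM}{\textnormal{\textsc{Vertex Cover Member}}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\emph{#1}}\ }
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.92\linewidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}\end{center}}

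\title{Participatory Budgeting with Donations:\\ Short Proofs for the Donation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting with donations, a voter can pledge money to projects in order to influence which of them are funded. Chen, Lackner, and Maly showed that, under diversity constraints, deciding whether she can gain by changing her pledge is \sigp-complete for four aggregation rules and for their Sequential and Pareto variants. We give a short proof by a direct reduction from \QDNF. Hardness holds for every tie-breaking rule; membership assumes that ties are broken by a polynomial-time order or in the voter's favor. For the four basic rules we need only three voters and keep the original restrictions: unit costs, zero budget, and dichotomous preferences (trichotomous for one rule). If satisfaction values up to four are allowed, the problem stays hard for all twelve rules when the constraints have no lower bounds. We also give a short proof of the same authors' \parnp-hardness result for three of the basic rules without diversity constraints.
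\end{abstract}

\section{Introduction}

In participatory budgeting (PB), the residents of a city vote on which projects receive public money. Chen, Lackner, and Maly~\cite{CLM} added two features to the standard model. Voters may pledge \emph{donations}, which lower the public cost of a project, and \emph{diversity constraints} bound the number of funded projects of each type from below and above. They considered four welfare-maximizing rules~$R$, each with two variants, Sequential-$R$ and Pareto-$R$.

A voter in this model has to decide where to put her money. The problem $R$-\Don{} asks whether she can raise her utility by replacing her pledge with another one of bounded total. The main complexity theorem of~\cite{CLM} states that this problem is \sigp-complete for all twelve rules. For the four basic rules, it asserts hardness even for unit costs, zero budget, and dichotomous preferences (trichotomous for the rule $R^{\max}_{\min}$).

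The original proof\footnote{All comparisons refer to the arXiv version of April 2021.} starts from a restricted, quantified form of 1-in-3 satisfiability, whose hardness is taken from~\cite{CGH}. It introduces a project and a voter for each clause, forces the donor to pay for both literals of each universal variable, and compares an assignment with its complement by counting literals in each clause. Modifications for the other rules are then sketched.

In this paper, we reprove the theorem from the textbook problem \QDNF. Two observations make the proof short. First, a second voter can pay for the universal literals in advance, so that the donor's only choice is an assignment of the existential variables. Second, the condition ``if project~$s$ is funded, then this term is false'' is a single upper bound. We make $s$ a project which the rule selects whenever it can, and which displaces the project that the donor wants. The donor thus succeeds exactly when no extension of her assignment falsifies the formula. The reduction has no clause projects, no clause voters, and no counting argument, and the four basic rules differ only in the donor's ballot.

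\begin{table}[t]
\centering\small
\caption{Hardness results for the donation problem proved in this paper. Each holds for every tie-breaking rule.}\label{tab:results}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Rules & Restrictions & Hard for & Theorem\\
\midrule
$R^{+}_{\Sigma}$, $R^{\max}_{\Sigma}$, $R^{+}_{\min}$ & unit costs, zero budget, three voters, dichotomous & \sigp & \ref{thm:basic}\\
$R^{\max}_{\min}$ & unit costs, zero budget, three voters, trichotomous & \sigp & \ref{thm:basic}\\
all twelve & unit costs, zero budget, no lower bounds, satisfactions $\le 4$ & \sigp & \ref{thm:variants}\\
\midrule
$R^{\max}_{\Sigma}$ & no diversity constraints, dichotomous & \parnp & \ref{thm:notypes}\\
$R^{+}_{\min}$, $R^{\max}_{\min}$ & no diversity constraints & \parnp & \ref{thm:notypes}\\
\bottomrule
\end{tabular}
\end{table}

The argument also gives somewhat more than the original statement (see Table~\ref{tab:results}). It never relies on how ties are broken, and three voters suffice for the basic rules. Moreover, the lower bounds can be replaced by additional voters, which handles all twelve rules at once. Finally, we give a single short reduction for the two \parnp-hardness theorems of~\cite{CLM}, which concern instances without diversity constraints. The only results that we use without proof are the hardness of the two source problems in Section~\ref{sec:prelim}.

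\paragraph{Related work.}
We refer to Rey, Schmidt, and Maly~\cite{RSM} for a survey of PB, including other models in which voters contribute money. The closest work is~\cite{CLM}, and we know of no other proof of its hardness theorems. We retain several of its ideas: projects for literals, a zero budget under which donations unlock projects, a default bundle, and a rival project that the donor must keep out. The projects that turn unspent money into score in Theorem~\ref{thm:notypes} also come from there.

Letting a leader fix some variables while an optimizing follower sets the others is the usual route to \sigp-hardness in bilevel optimization~\cite{Jer,GW}. Adding a fresh variable that switches all constraints of a formula on or off is likewise a standard device (see, e.g.,~\cite{GOW}), and our project~$s$ plays this role. Sonar, Dey, and Misra~\cite{SDM} reduce \VCM{} to the question of whether a candidate belongs to an optimal Chamberlin--Courant committee. Our proof of Theorem~\ref{thm:notypes} follows the same plan.

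\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CLM}. All numbers are non-negative integers, and $[k]=\{1,\dots,k\}$. A \emph{PB instance}~$I$ consists of
\begin{itemize}
\item a set $C$ of $m$ projects with costs $c_j$, and a budget $B$;
\item a set $V$ of voters, where voter $i$ has a satisfaction $\sat_i(j)$ and a donation $b_i[j]$ for each $j\in C$;
\item a family of \emph{types} $T\subseteq C$, each with a lower bound $\ell_T$ and an upper bound $u_T$.
\end{itemize}
Here we identify a type with the set of projects that have it. The \emph{reduced cost} of project~$j$ is $\max(0,c_j-\sum_{i\in V}b_i[j])$. A \emph{bundle} $A\subseteq C$ is \emph{diverse} if $\ell_T\le|A\cap T|\le u_T$ for every type~$T$. It is \emph{feasible} if, in addition, its total reduced cost is at most~$B$. We write $I^0$ for $I$ with all donations set to zero.

Preferences are \emph{dichotomous} if all satisfactions lie in $\{0,1\}$, and \emph{trichotomous} if they lie in $\{0,1,2\}$. A voter \emph{approves} a project if her satisfaction for it is~$1$. In our constructions, all unspecified satisfactions and donations are zero.

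We reduce from two standard problems. For the first, we regard terms and truth assignments as sets of literals, so an assignment satisfies a DNF formula if and only if it contains one of the terms.

\decprob{\QDNF}{Disjoint sets $X\neq\emptyset$ and $Y$ of variables, and a DNF formula $\psi$ over $X\cup Y$ with at most three literals per term.}{Is there an assignment $\alpha$ of $X$ such that $\alpha\cup\beta$ satisfies $\psi$ for all assignments $\beta$ of~$Y$?}

\decprob{\VCM}{A simple graph $G=(U,E)$ and a vertex $r\in U$.}{Does some minimum-size vertex cover of $G$ contain $r$?}

\noindent The first is \sigp-complete~\cite{Sto,Wra}. The second is complete for \parnp, that is, for polynomial time with parallel queries to an NP oracle~\cite{HSV}.

\section{Aggregation Methods}

The \emph{utility} of voter $i$ for a bundle $A$ is either $\mu_i^{+}(A)=\sum_{j\in A}\sat_i(j)$ or $\mu_i^{\max}(A)=\max_{j\in A}\sat_i(j)$; both are zero for $A=\emptyset$. For $\star\in\{+,\max\}$, let
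\[
\score^\star_\Sigma(A)=\sum_{i\in V}\mu_i^\star(A)
\qquad\text{and}\qquad
\score^\star_{\min}(A)=\min_{i\in V}\mu_i^\star(A).
\]
The rule $R^\star_\diamond$ returns a feasible bundle that maximizes $\score^\star_\diamond$. We call $\rules=\{R^+_\Sigma,R^{\max}_\Sigma,R^+_{\min},R^{\max}_{\min}\}$ the \emph{basic} rules, and we drop the indices $\star$ and $\diamond$ when the rule is clear. Each $R\in\rules$ has two variants.
\begin{description}
\item[Sequential-$R$] works in rounds. A round applies $R$ to the projects not yet selected, ignoring donations. It selects the resulting bundle, subtracts its reduced cost from the budget, and subtracts its type counts from the lower and upper bounds. After the first round that selects nothing, $R$ is applied once more to the remaining instance, now with donations. The outcome is the union of all these bundles.
\item[Pareto-$R$] computes $A_0=R(I^0)$. It returns a bundle of maximum score among $A_0$ and those feasible bundles of $I$ that \emph{dominate} $A_0$, meaning that they give every voter at least as much utility as $A_0$ and some voter more.
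\end{description}
Ties are resolved by a fixed tie-breaking rule. If there is no feasible bundle, then $R$ funds nothing and returns~$\emptyset$.

\section{The Donation Problem}

For each of the twelve rules $F$, with underlying utility function $\mu$, we study the following problem.

\decprob{$F$-\Don}{A PB instance $I$, a voter $v$, and a bound $\delta$.}{Can $b_v$ be replaced by a donation vector of total at most $\delta$ so that the resulting instance $I'$ satisfies $\mu_v(F(I'))>\mu_v(F(I))$?}

\noindent We call such a donation \emph{effective}. From now on, every donation of $v$ is understood to have total at most~$\delta$.

We begin with the upper bound, which is a guess-and-check argument as in~\cite{CLM}. It needs some assumption on ties, since an arbitrary tie-breaking rule need not even be computable.

\begin{theorem}\label{thm:member}
Suppose that ties are broken by a polynomial-time decidable linear order on bundles. Then $R$-\Don, Sequential-$R$-\Don, and Pareto-$R$-\Don{} are in \sigp{} for each $R\in\rules$. The same holds if ties may be resolved in whichever way favors a yes-answer.
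\end{theorem}

\begin{proof}
Each rule performs at most $m+2$ maximizations. Given the results of the earlier ones, we can test in polynomial time whether a bundle is eligible in the next one, and whether one bundle beats another (by score, then by the order). Existentially guess the new donation and the results of all maximizations for $I$ and for~$I'$. Check that the donation has total at most $\delta$ and that $v$ gains. Universally verify for each maximization that the guessed result is eligible and beaten by no eligible bundle, or, if the guess is that no bundle is eligible, that this is so. For the second statement, compare bundles by score alone.
\end{proof}

The second reading of ties is the one used in the proofs of~\cite{CLM}. All hardness results below hold under that reading and under every tie-breaking rule, because in our instances the answer never depends on a tie.

\subsection{With diversity constraints}

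Fix an instance $(X,Y,\psi)$ of \QDNF. Both theorems of this subsection use the following construction.

\step{Projects and money.}
There is one project for each literal over $X\cup Y$. There are four more projects: a default~$a$, a spoiler~$s$, and two prizes $p$ and~$q$. Every project costs~$1$, and $B=0$. Hence a bundle is feasible if and only if it is diverse and each of its projects is \emph{paid for}, i.e., receives a positive donation. A voter $w\ne v$ pays for $s$, $p$, $q$, and all $Y$-literals. No voter other than $v$ donates to an $X$-literal. The donation bound of $v$ is $\delta=|X|$.

\step{Types.}
The \emph{choice types} are
\[
\{a,s,p\},\qquad \{a,s,q\},\qquad\text{and}\qquad \{a,z,\overline z\}\ \text{ for each } z\in X\cup Y.
\]
Each has lower and upper bound~$1$. For each term $D$ of $\psi$, the \emph{term type} $D\cup\{s\}$ has lower bound~$0$ and upper bound~$|D|$.

\medskip
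For assignments $\alpha$ of $X$ and $\beta$ of $Y$, we call $\alpha\cup\beta\cup\{p,q\}$ a \emph{prize bundle}. If $\alpha\cup\beta$ falsifies $\psi$, we call $\alpha\cup\beta\cup\{s\}$ a \emph{spoiler bundle}.

\begin{lemma}\label{lem:core}
\textup{(i)} The diverse bundles are exactly $\{a\}$, the prize bundles, and the spoiler bundles.

\noindent\textup{(ii)} $(X,Y,\psi)$ is a yes-instance if and only if some donation of $v$ makes a prize bundle, but no spoiler bundle, feasible.
\end{lemma}

\begin{proof}
(i) Every other project shares a choice type with $a$, so $\{a\}$ is the only diverse bundle containing~$a$. A bundle without $a$ obeys the choice types if and only if it consists of an assignment $\alpha\cup\beta$ together with either $\{p,q\}$ or $\{s\}$. In the first case, the term types impose no condition. In the second, they say that $\alpha\cup\beta$ contains no term.

(ii) A prize or spoiler bundle with $X$-part $\alpha$ is feasible if and only if $v$ pays for all of~$\alpha$. Since $\delta=|X|$, she can do so for any one $\alpha$, but not for two. If she pays for $\alpha$, then a prize bundle is feasible, and a spoiler bundle is feasible if and only if $\alpha\cup\beta$ falsifies $\psi$ for some~$\beta$.
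\end{proof}

It remains to choose preferences under which the donations in part~(ii) are exactly the effective ones.

\begin{theorem}\label{thm:basic}
For each $R\in\rules$, $R$-\Don{} is \sigp-hard, even with three voters, unit costs, zero budget, and dichotomous preferences (trichotomous if $R=R^{\max}_{\min}$).
\end{theorem}

\begin{proof}
The voters are $v$, $w$, and $w'$. Both $w$ and $w'$ approve only~$s$. Initially, $v$ pays for $a$ and nothing else, and $w'$ donates nothing. The table gives the satisfactions of $v$, followed by the resulting utilities and scores for any prize bundle $P$ and any spoiler bundle~$S$.
\begin{center}
\begin{tabular}{@{}l cccc ccc cc@{}}
\toprule
& \multicolumn{4}{c}{$\sat_v$} & \multicolumn{3}{c}{$\mu_v$} & \multicolumn{2}{c}{$\score$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-8}\cmidrule(l){9-10}
Rule & $a$ & $s$ & $p$ & $q$ & $\{a\}$ & $S$ & $P$ & $S$ & $P$\\
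\midrule
$R^+_\Sigma$, $R^{\max}_\Sigma$ & 0&0&1&0 & 0&0&1 & 2&1\\
$R^+_{\min}$ & 1&1&1&1 & 1&1&2 & 1&0\\
$R^{\max}_{\min}$ & 1&1&2&0 & 1&1&2 & 1&0\\
\bottomrule
\end{tabular}
\end{center}
Initially no $X$-literal is paid for, so $\{a\}$ is the only feasible bundle by Lemma~\ref{lem:core}(i). By the values of $\mu_v$, a new donation is therefore effective if and only if a prize bundle wins.

If a prize bundle wins, then no spoiler bundle is feasible, since it would have a higher score. Conversely, suppose that a prize bundle, but no spoiler bundle, is feasible. Then $v$ has spent all her money on $X$-literals, so $\{a\}$ is no longer feasible and a prize bundle wins. Lemma~\ref{lem:core}(ii) completes the proof.
\end{proof}

The Sequential and Pareto variants start by applying $R$ to $I^0$, and above $I^0$ has no feasible bundle. So that hardness does not rest on this degenerate case, we replace each lower bound by a voter.

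\begin{theorem}\label{thm:variants}
For each $R\in\rules$, the problems $R$-\Don, Sequential-$R$-\Don, and Pareto-$R$-\Don{} are \sigp-hard, even with unit costs, zero budget, all lower bounds zero, and all satisfactions at most~$4$.
\end{theorem}

\begin{proof}
In the construction, set all lower bounds to zero and let $w$ pay for $a$ as well. This does not affect which prize and spoiler bundles are feasible, so Lemma~\ref{lem:core}(ii) still holds. Initially, $v$ donates nothing. The satisfactions for $(a,p,s)$ are $(3,4,3)$ for~$v$ and $(1,2,4)$ for~$w$. For each of the $k=|X|+|Y|+2$ choice types, add a voter with satisfaction~$4$ for its three projects.

\step{The basic rules.}
The projects valued by any one voter lie in a single choice type, so $\mu^+$ and $\mu^{\max}$ agree on feasible bundles. A feasible bundle that meets every choice type also obeys the old lower bounds, so it is listed in Lemma~\ref{lem:core}(i). Every feasible bundle thus falls into one of four classes:
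\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
& misses a choice type & $\{a\}$ & prize & spoiler\\
\midrule
$\score_{\min}$ & $0$ & $1$ & $2$ & $3$\\
$\score_{\Sigma}$ & $\le 4(k-1)+7$ & $4k+4$ & $4k+6$ & $4k+7$\\
\bottomrule
\end{tabular}
\end{center}
Both scores increase strictly from left to right. Since $\{a\}$ is always feasible, no bundle of the first class ever wins, and the initial winner is~$\{a\}$. Voter $v$ has utility $3$ for $\{a\}$ and for spoiler bundles, and utility $4$ for prize bundles. So a donation is effective if and only if it makes a prize bundle, but no spoiler bundle, feasible. Now apply Lemma~\ref{lem:core}(ii).

\step{The variants.}
Whatever $v$ donates, the instance without donations has exactly one feasible bundle, namely~$\emptyset$. Hence Sequential-$R$ selects nothing in its first round and then applies $R$ to the whole instance. Pareto-$R$ starts from $A_0=\emptyset$, which is dominated by every bundle of positive score. As $\{a\}$ is feasible and has positive score, Pareto-$R$ has the same optimal bundles as~$R$. The argument for $R$ therefore applies to both variants.
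\end{proof}

Theorems~\ref{thm:member}, \ref{thm:basic}, and~\ref{thm:variants} together give the theorem of Chen, Lackner, and Maly.

\begin{corollary}
Let ties be treated in either of the ways in Theorem~\ref{thm:member}. Then $F$-\Don{} is \sigp-complete for each of the twelve rules~$F$. For $F\in\rules$, this holds even under the restrictions of Theorem~\ref{thm:basic}.
\end{corollary}

\subsection{With no diversity constraints}

The next result is independent of the previous ones. In its proof, the donor can lower the price of one vertex until it is slightly cheaper than the others. The rule then selects this vertex exactly when it lies in a minimum vertex cover.

\begin{theorem}\label{thm:notypes}
For each $R\in\{R^{\max}_\Sigma,R^{+}_{\min},R^{\max}_{\min}\}$, $R$-\Don{} is \parnp-hard even without diversity constraints. For $R^{\max}_\Sigma$, this holds even with dichotomous preferences.
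\end{theorem}

\begin{proof}
Let $(G=(U,E),r)$ be an instance of \VCM.

\step{Projects and money.}
Set $B=\delta=3|U|$. Each vertex is a project of cost~$3$, except that $r$ costs $B+2$. For each $j\in[B]$ there is a \emph{filler} $f_j$ of cost~$j$, and there is one project $g$ of cost~$0$. Initially nobody donates.

\step{Voters.}
For the two $\min$ rules, each edge gives a voter with satisfaction $B$ for its two endpoints. One further voter has satisfaction $j$ for $f_j$, for all~$j$. The donor $v$ has satisfaction $B$ for~$g$ and $B+1$ for~$r$. Put $\sigma(A)=\score(A)$.

For $R^{\max}_\Sigma$, each edge gives $B+1$ voters who approve its two endpoints. For each $i\in[B]$, one voter approves $f_i,\dots,f_B$. The donor $v$ approves only~$r$. Put $\sigma(A)=\score(A)-(B+1)|E|$.

In all three cases the rule maximizes $\sigma$, and the following facts can be read off from the ballots.
\begin{enumerate}
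\item[(a)] If $A$ contains no vertex cover, then $\sigma(A)\le 0$.
\item[(b)] $\sigma(A)$ is at most the total cost of the fillers in $A$, plus $1$ if $r\in A$.
\item[(c)] If $K$ is a vertex cover and $j\in[B]$, then $\sigma(K\cup\{g,f_j\})\ge j$.
\end{enumerate}

\step{Correctness.}
Initially $r$ is unaffordable. The bundle $(U\setminus\{r\})\cup\{g,f_1\}$ is feasible and has positive~$\sigma$ by~(c), so under the $\min$ rules the initial winner contains~$g$. For all three rules, a donation is therefore effective if and only if the new winner contains~$r$. Let $\tau\le|U|-1$ be the minimum size of a vertex cover, and put $N=B-3\tau\ge3$.

Suppose that a minimum vertex cover $K$ contains $r$; then $N+1\le B$. Let $v$ donate $B$ to~$r$. Now $K$ has reduced cost $3\tau-1$, so $K\cup\{g,f_{N+1}\}$ is feasible, and it has $\sigma\ge N+1$ by~(c). A feasible bundle without $r$ either contains no vertex cover or has at most $N$ left for fillers. By (a) and~(b), it has $\sigma\le N$. Hence the winner contains~$r$.

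Suppose instead that no minimum vertex cover contains $r$, and consider any donation. For a minimum vertex cover $K$, the bundle $K\cup\{g,f_N\}$ is feasible and has $\sigma\ge N$. By~(a), the winner contains a vertex cover. If it also contained $r$, it would have at least $\tau$ other vertices. Its cost before donations is at most $B+\delta=2B$, so its fillers would cost at most $2B-(B+2)-3\tau=N-2$. Then (b) gives $\sigma\le N-1$, a contradiction. Hence no donation is effective.
\end{proof}

\section{Outlook}

The \sigp-hardness of the donation problem needs little of the model: donations that unlock projects, and upper bounds on types with at most four projects each. Our reductions leave two questions unanswered. Theorem~\ref{thm:variants} uses many voters and satisfaction values up to four, and it would be interesting to know how far both can be reduced when there are no lower bounds. Without diversity constraints, we do not determine the exact complexity of any of the problems. In particular, Theorem~\ref{thm:notypes} does not cover $R^+_\Sigma$, for which~\cite{CLM} shows weak NP-hardness and weak coNP-hardness.

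\begin{thebibliography}{10}

\bibitem{CGH}
J.~Chen, R.~Ganian, and T.~Hamm.
Stable matchings with diversity constraints: Affirmative action is beyond NP.
In \emph{Proceedings of IJCAI}, 2020.

\bibitem{CLM}
J.~Chen, M.~Lackner, and J.~Maly.
Participatory budgeting with donations and diversity constraints.
In \emph{Proceedings of AAAI}, pages 9323--9330, 2022. Preprint on arXiv, April 2021.

\bibitem{GOW}
C.~Gr\"une, J.~B. Orlin, and L.~Wulf.
Linear objective problems: A complexity framework for bilevel optimization.
arXiv:2611.11375, 2026.

\bibitem{GW}
C.~Gr\"une and L.~Wulf.
Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization.
In \emph{Proceedings of IPCO}, 2025. arXiv:2311.10540.

\bibitem{HSV}
E.~Hemaspaandra, H.~Spakowski, and J.~Vogel.
The complexity of Kemeny elections.
\emph{Theoretical Computer Science}, 349(3):382--391, 2005.

\bibitem{Jer}
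R.~G. Jeroslow.
The polynomial hierarchy and a simple model for competitive analysis.
\emph{Mathematical Programming}, 32:146--164, 1985.

\bibitem{RSM}
S.~Rey, F.~Schmidt, and J.~Maly.
The (computational) social choice take on indivisible participatory budgeting.
arXiv:2303.00621.

\bibitem{SDM}
C.~Sonar, P.~Dey, and N.~Misra.
On the complexity of winner verification and candidate winner for multiwinner voting rules.
In \emph{Proceedings of IJCAI}, 2020. arXiv:2004.13933.

\bibitem{Sto}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem{Wra}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):23--33, 1976.

\end{thebibliography}

\end{document}
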